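\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\lcp}{\ell_{\CP}}
\newcommand{\Yil}{Y{\i}ld{\i}r{\i}m}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the Convex Envelope Theorem for Copositive Relaxations of Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\Yil{} proved that the copositive relaxation of a quadratic program induces the convex envelope of the objective function, provided that no recession direction has negative curvature. We give a short, self-contained proof of this theorem and of the accompanying statements about optimal values and optimal solutions. The rank-one generators of the relaxation are mapped directly into the space of the graph of the objective function, where all recession directions collapse to one vertical ray. Every assertion then becomes an elementary property of the convex hull of the graph. The same argument covers bounded and unbounded feasible regions. An example shows that, in the unbounded case, the envelope must be understood without taking a closure.
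\end{abstract}

\section{Introduction} \label{intro}

We consider the quadratic program
\[
\begin{array}{lrl}
(QP) & \ell^* = \inf & q(x) = x^T Q x + 2 c^T x \\
 & \textrm{s.t.} & Ax = b, \quad x \geq 0,
\end{array}
\]
with $Q \in \R^{n \times n}$ symmetric and possibly indefinite, $c \in \R^n$, $A \in \R^{m \times n}$, and $b \in \R^m$. Its feasible region and its set of optimal solutions are
\[
S = \{x \in \R^n_+ : Ax = b\}, \qquad S^* = \{x \in S : q(x) = \ell^*\}.
\]

Fixing the vector variable in the copositive relaxation of (QP) defines a function on $S$. The main theorem of \Yil{}~\cite[Propositions 5.4 and 5.6]{Yil} identifies this function with the convex envelope of $q$ when $S$ has no recession direction of negative curvature, and describes where the relaxation attains the value $\ell^*$. The present paper makes two contributions.

\begin{enumerate}
\item We derive the whole theorem from a single identity for rank-one matrices. The proof quotes one outside fact, and only for attainment in the bounded case: the convex hull of a compact set is compact.
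\item We show by an example that, for unbounded $S$, the theorem would be false if convex underestimators had to be finite on all of $\R^n$. The same example shows that the attainment clause in the theorem is needed.
\end{enumerate}

The closest earlier work is as follows. Burer~\cite{Burer} proved that the copositive relaxation is exact, by decomposing each feasible matrix into lifted feasible points and lifted recession directions. Kim, Kojima, and Toh~\cite[Theorem 3.2]{KKT} gave a geometric form of that argument for general cones; see also~\cite{AKK23}. Anstreicher~\cite[Theorem 1]{Ans} expressed the convex envelope on a polytope through the convex hull of the lifted points, which together with~\cite{Burer} yields the envelope formula for bounded $S$. \Yil{} also starts from Burer's decomposition, and treats bounded and unbounded $S$ separately. In a more general parametric setting, Gabl and Bomze~\cite[Theorem 6]{GB} assume a description of the closed lifted convex hull and place the conic value function between the closed convex envelope and the convex envelope.

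The ingredients of our proof are known. Rescaling a rank-one term by its leading entry is Burer's idea, and Lemma~\ref{sandwich} below could also be deduced from his decomposition. Reading a convex envelope off the lower boundary of a convex hull is classical~\cite[Section 5]{Roc}. Wang and K{\i}l{\i}n\c{c}-Karzan~\cite{WK} compare projected semidefinite relaxations with convex hulls of epigraphs. The simplification offered here comes from projecting before doing any convex analysis. The rescaling is then the only computation left, and we need no perturbation theory, no recession analysis of the lifted feasible region, no closedness of the completely positive cone, and no Frank--Wolfe theorem.

Section~\ref{prelim} contains the definitions, and Section~\ref{main} the theorem and its complete proof. Section~\ref{bou_unbou}, on which the proof does not depend, examines other conventions for the envelope and gives the example. Section~\ref{conc} concludes.

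\subsection{Notation}

The nonnegative orthant is $\R^n_+$, the all-ones vector is $e$, and $[x;y]$ is the column vector with $x$ above $y$. Matrices of order $n+1$ are indexed by $0,1,\ldots,n$, so that the leading column of $Y$ is $[Y_{00};Y_{1:n,0}]$. We write $\langle U, V\rangle = \sum_{i,j} U_{ij}V_{ij}$, and $\conv(\cdot)$ for the convex hull, with no closure taken. The infimum of the empty set is $+\infty$.

\section{Preliminaries} \label{prelim}

A \emph{convex underestimator} of $q$ on $S$ is a convex function $g : S \to \R \cup \{-\infty\}$ with $g \leq q$ on $S$. The \emph{convex envelope} $f_S$ is the pointwise supremum of these functions. Let
\[
L = \{d \in \R^n_+ : Ad = 0\}.
\]

\begin{assumption} \label{assum}
The set $S$ is nonempty, and $d^T Q d \geq 0$ for every $d \in L$.
\end{assumption}

The assumption holds whenever $S$ is nonempty and bounded, because $S + L \subseteq S$ then forces $L = \{0\}$. In general it allows $\ell^* = -\infty$.

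\subsection{The Copositive Relaxation}

The completely positive cone $\CP^{n+1}$ consists of all finite sums of matrices $yy^T$ with $y \in \R^{n+1}_+$. Following~\cite{Yil}, put
\[
\widehat{Q} = \begin{bmatrix} 0 & c^T \\ c & Q \end{bmatrix}, \qquad
\widehat{A} = \begin{bmatrix} b^T b & -b^T A \\ -A^T b & A^T A \end{bmatrix},
\]
and let $\cF$ be the convex set
\[
\cF = \{Y \in \CP^{n+1} : \langle \widehat{A}, Y \rangle = 0,\ Y_{00} = 1\}.
\]
The copositive relaxation and its restriction to a given point $x \in S$ are
\[
\begin{array}{lrcl}
(P) & \lcp & = & \inf \{\langle \widehat{Q}, Y \rangle : Y \in \cF\}, \\[4pt]
(P(x)) & \lcp(x) & = & \inf \{\langle \widehat{Q}, Y \rangle : Y \in \cF,\ Y_{1:n,0} = x\}.
\end{array}
\]

\section{Projected Relaxation and Convex Envelope} \label{main}

We compare two subsets of $\R^{n+1}$, the convex hull of the graph of $q$ and the set of point--value pairs that the relaxation produces:
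\[
H = \conv \{[x;q(x)] : x \in S\}, \qquad
R = \{[Y_{1:n,0};\langle \widehat{Q}, Y \rangle] : Y \in \cF\}.
\]

\begin{lemma} \label{sandwich}
Under Assumption~\ref{assum}, $H \subseteq R \subseteq H + \{[0;s] : s \geq 0\}$.
\end{lemma}

\begin{proof}
The set $R$ is a linear image of $\cF$, so it is convex. For $x \in S$ it contains $[x;q(x)]$, the image of $[1;x][1;x]^T \in \cF$. Hence $H \subseteq R$.

Now write $Y \in \cF$ as a sum of terms $yy^T$ with $y = [t;z] \geq 0$. The numbers $\langle \widehat{A}, yy^T \rangle = \|Az - tb\|^2$ add up to zero, so $Az = tb$ in every term. The linear map $\pi(Y) = [Y_{00};Y_{1:n,0};\langle \widehat{Q}, Y \rangle]$ therefore sends each term to
\begin{equation} \label{rank_one}
[t^2;\, tz;\, z^T Q z + 2t\,c^T z] =
\begin{cases}
t^2\, [1;z/t;q(z/t)], \ \text{with } z/t \in S, & \text{if } t > 0, \\
(z^T Q z)\, [0;0;1], \ \text{with } z \in L, & \text{if } t = 0.
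\end{cases}
\end{equation}
By Assumption~\ref{assum}, $\pi(Y)$ is thus a nonnegative combination of vectors $[1;x;q(x)]$ with $x \in S$, plus a nonnegative multiple of $[0;0;1]$. Since $Y_{00} = 1$, the weights of the former add up to one. Deleting the first coordinate gives the second inclusion.
\end{proof}

\begin{theorem}[{\Yil{}~\cite[Propositions 5.4 and 5.6]{Yil}}] \label{envelope}
Under Assumption~\ref{assum}, the following hold for every $x \in S$.
\begin{enumerate}
\item[(i)] $\lcp(x) = f_S(x)$.
\item[(ii)] $\lcp = \ell^*$. Moreover, $x \in \conv(S^*)$ if and only if $\lcp(x) = \ell^*$ and $(P(x))$ has an optimal solution.
\item[(iii)] If $S$ is bounded, then $(P(x))$ has an optimal solution. In that case, $x \in \conv(S^*)$ if and only if $\lcp(x) = \ell^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By definition, $\lcp(x)$ is the infimum of the numbers $v$ with $[x;v] \in R$. By Lemma~\ref{sandwich}, replacing $R$ with $H$ changes neither this infimum nor whether it is attained. Thus
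\begin{equation} \label{lower}
\lcp(x) = \inf \{v : [x;v] \in H\},
\end{equation}
and likewise $\lcp$ is the infimum of the last coordinate over all of $H$.

(i) The epigraph of a convex underestimator $g$ is convex and contains the graph of $q$ over $S$. It therefore contains $H$, and $g(x) \leq \lcp(x)$ by \eqref{lower}. On the other hand, $\lcp(\cdot)$ is itself a convex underestimator. It is at most $q$ because $[x;q(x)] \in H$. For $[x;v], [x';v'] \in H$ and $0 < \lambda < 1$, the convexity of $H$ gives $\lcp(\lambda x + (1-\lambda)x') \leq \lambda v + (1-\lambda)v'$, and we may take the infimum over $v$ and $v'$.

(ii) The last coordinate of a point of $H$ is an average, with positive weights, of values of $q$ at points of $S$. It is at least $\ell^*$, with equality exactly when all these points lie in $S^*$. Since $H$ contains the graph, it follows that $\lcp = \ell^*$, and that $[x;\ell^*] \in H$ if and only if $x \in \conv(S^*)$. The condition $[x;\ell^*] \in H$ says precisely that the infimum in \eqref{lower} equals $\ell^*$ and is attained. (If $\ell^* = -\infty$, both sides of the equivalence are false.)

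(iii) The graph of $q$ over $S$ is now compact, and the convex hull of a compact subset of $\R^{n+1}$ is compact~\cite[Theorem 17.2]{Roc}. So the infimum in \eqref{lower} is attained, and (ii) applies.
\end{proof}

Burer's exactness theorem for (QP) follows with no hypothesis on the data.

\begin{corollary}[Burer~\cite{Burer}]
Every instance of (QP) satisfies $\lcp = \ell^*$.
\end{corollary}

\begin{proof}
By Theorem~\ref{envelope}, we may suppose that Assumption~\ref{assum} fails. Neither \eqref{rank_one} nor the inclusion $H \subseteq R$ used that assumption. If $S = \emptyset$, then $\cF = \emptyset$, because $Y_{00} = 1$ requires a term with $t > 0$ in \eqref{rank_one}. Both values are then $+\infty$. Otherwise there are $x \in S$ and $d \in L$ with $d^T Q d < 0$. Then $q(x + sd) \to -\infty$ as $s \to \infty$, and $H \subseteq R$ gives $\lcp \leq \ell^* = -\infty$.
\end{proof}

The table shows what replaces each step of the original proof. Lemma 3.1 and Propositions 3.1 and 5.1 of~\cite{Yil} also apply to other cones, and we do not reprove them in that generality.

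\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.3cm} p{7.0cm} p{3.9cm}}
\hline
Step & In~\cite{Yil} (numbering of that paper) & Here \\
\hline
Feasible matrices & Lemma 3.2, quoted from~\cite{Burer}, with a change of formulation from~\cite{AKK13} & Identity \eqref{rank_one} \\
Convexity of $\lcp(\cdot)$ & Proposition 3.1, via~\cite[Theorem 29.1]{Roc} & $H$ is convex \\
Maximality & One chain of inequalities for bounded $S$ and one for unbounded $S$ & Epigraphs contain $H$ \\
Optimal solutions & Two arguments, the second invoking the Frank--Wolfe theorem~\cite{FW} & Equality in an average \\
Attainment & Lemma 3.1, Proposition 5.1, \cite[Theorem 8.4]{Roc}, and closedness of $\CP^{n+1}$ & $H$ is compact \\
\hline
\end{tabular}
\end{center}

\section{Bounded and Unbounded Feasible Regions} \label{bou_unbou}

The formal definition in~\cite[Section 2]{Yil} takes convex underestimators to be functions $g : \R^n \to \R$. The proofs there, however, count $\lcp(\cdot)$ as an underestimator, although it is defined only on $S$ and is not assumed finite. Our definition follows this usage. We check here that nothing is lost: the two readings agree for bounded $S$, while for unbounded $S$ the theorem is false under the literal one.

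\subsection{Bounded Feasible Region}

\begin{proposition}
If $S$ is nonempty and bounded, then $f_S$ is the supremum of the affine underestimators of $q$ on $S$. In particular, it is unchanged if only convex functions $g : \R^n \to \R$ are admitted.
\end{proposition}

\begin{proof}
This is the standard separation argument. Let $x \in S$ and $v < f_S(x)$. The point $[x;v]$ lies outside the compact convex set $H$, so there are $a \in \R^n$ and $\beta, \gamma \in \R$ with
\[
a^T x + \beta v < \gamma \leq a^T u + \beta w \quad \text{for all } [u;w] \in H.
\]
The choice $[u;w] = [x;f_S(x)] \in H$ shows that $\beta > 0$. Hence $g(u) = (\gamma - a^T u)/\beta$ is an affine underestimator with $g(x) > v$.
\end{proof}

\subsection{Unbounded Feasible Region}

Allowing underestimators to take the value $-\infty$ was only a convenience.

\begin{proposition}
Under Assumption~\ref{assum}, $f_S$ is finite on $S$. In particular, it is unchanged if only convex functions $g : S \to \R$ are admitted.
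\end{proposition}

\begin{proof}
By the Minkowski--Weyl theorem~\cite[Section 19]{Roc}, $S = B + L$ for some polytope $B \subseteq S$. Let $M$ be an upper bound for $|q(p)|$ and $2\|Qp + c\|_\infty$ over $p \in B$. If $x = p + d$ with $p \in B$ and $d \in L$, then $0 \leq d \leq x$ and
\[
q(x) = q(p) + 2(Qp + c)^T d + d^T Q d \geq -M(1 + e^T x).
\]
Therefore $-M(1 + e^T x) \leq f_S(x) \leq q(x)$, and $f_S$ is itself a real-valued convex underestimator on $S$.
\end{proof}

The domain of the underestimators, in contrast, does matter. The need to distinguish the convex envelope from its closure is also discussed by Gabl and Bomze~\cite[Examples 1 and 2]{GB}. The following instance shows that the two can differ under Assumption~\ref{assum}, even with $\ell^*$ finite.

\begin{example} \label{strip}
Let
\[
S = \{x \in \R^3_+ : x_1 + x_2 = 2\}, \qquad q(x) = x_1 x_3 + x_1^2 - 2x_1.
\]
Every $d \in L$ has $d_1 = 0$, so $d^T Q d = 0$ and Assumption~\ref{assum} holds. We claim that
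\[
\lcp(x) = f_S(x) =
\begin{cases}
x_1^2 - 2x_1 & \text{if } x_1 < 2, \\
2x_3 & \text{if } x_1 = 2.
\end{cases}
\]
Suppose that $x_1 < 2$. The function $x_1^2 - 2x_1$ is a convex underestimator, which gives one inequality. For the other, take a small $\varepsilon > 0$, put $s = x_1/(1-\varepsilon) \leq 2$, and write
\[
x = \varepsilon\, [0;2;x_3/\varepsilon] + (1-\varepsilon)\, [s;2-s;0].
\]
The corresponding average of $q$ is $(1-\varepsilon)(s^2 - 2s)$, which tends to $x_1^2 - 2x_1$ as $\varepsilon \to 0$. If $x_1 = 2$, then every convex combination of points of $S$ that represents $x$ uses only points with first coordinate $2$. There $q$ agrees with the linear function $2x_3$, and the claim follows from \eqref{lower}.

A convex function $g : \R^3 \to \R$ is continuous. If it underestimates $q$ on $S$, then letting $x_1$ increase to $2$ gives
\[
g([2;0;1]) \leq 0 < 2 = \lcp([2;0;1]).
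\]
So $\lcp(\cdot)$ is not the supremum of such functions. In particular, a duality argument that only produces affine underestimators cannot prove Theorem~\ref{envelope}(i) on all of $S$.

Finally, $\ell^* = -1$ and $S^* = \{[1;1;0]\}$, whereas $\lcp([1;1;1]) = -1$. The attainment clause in Theorem~\ref{envelope}(ii) therefore cannot be dropped.
\end{example}

\section{Concluding Remarks} \label{conc}

Under Assumption~\ref{assum}, the projected copositive relaxation and the convex hull of the graph of $q$ have the same lower boundary. The envelope formula, the exactness of the relaxation, and the description of its optimal solutions are all properties of that boundary.

Section~\ref{main} makes no use of polyhedrality. Let $K \subseteq \R^n$ be any convex cone containing the origin. Replace $\R^n_+$ by $K$ in (QP), $S$, and $L$, and replace $\R^{n+1}_+$ by $\R_+ \times K$ in the definition of $\CP^{n+1}$. Parts (i) and (ii) of Theorem~\ref{envelope} then hold with the same proof, even if $\ell^*$ is finite and not attained. Part (iii) holds whenever $S$ is compact.

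\end{document}
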